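\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tV}{\widetilde V}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Privately Pricing Unverifiable Information:\\ Tight Leakage Bounds and the Threshold for Oblivious Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information that cannot be verified is priced by comparing it with a peer's, and the comparison shows each seller part of what her competitor is selling. Kong, Ma and Wu proposed hiding the comparison inside a secure computation. We determine, up to constant factors, how much a truthful pricing protocol must leak, and at what level of leakage oblivious transfer becomes necessary.

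Two sellers label $N$ independent tasks. The joint prior of their labels is known, has entries bounded below by a positive constant, and is at $\ell_1$ distance $\rho$ from the product of its marginals. A protocol publishes a price in $[0,1]$, and each task that a seller skips must lower the expected price by $\kappa/N$. Put $K=\kappa/\rho$. Let $\kappa$ be at least inverse polynomial and at most a small constant fraction of its largest feasible value. Then leakage $O(K+K^2)$ is achievable without cryptography, and the optimum with oblivious transfer, or with a trusted center, is $\Theta(K^2/N)$.

Our main result is that \emph{every such protocol that leaks less than a small constant times $K+K^2$ implies oblivious transfer}, whatever its payment function and number of rounds. Leakage is measured by simulation, execution is semi-honest, and algorithms are nonuniform and run in polynomial time. For constant $\kappa$ and $\rho=\Theta(N^{-1/2})$, oblivious transfer makes the difference between leaking a constant fraction of the goods and leaking a constant number of bits.
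\end{abstract}

\section{Introduction}\label{sec:intro}

A buyer wants to know what information is worth before she receives it, but showing it to her gives it away \cite{arrow}. When the information is unverifiable, even showing it does not help. Its quality has to be judged against a second opinion, which typically belongs to a competing seller.

Kong, Ma and Wu \cite{kmw} studied this problem with the example of a company that buys labels for difficult medical images from two hospitals. In their protocol, SMind, the hospitals commit to their labels and evaluate a peer prediction payment by secure multi-party computation (MPC). They publish the price, and a smart contract then exchanges the labels for the money. SMind guarantees that a hospital learns nothing about her competitor's labels \emph{except what the price reveals}.

Two questions remain. First, the price itself carries information. With SMind's payment for forecasts, an exact price can encode a seller's entire report.\footnote{Take two equally likely outcomes and write the two forecasts on task $i$ as $(1+a_i)/2$ and $(1+b_i)/2$, where $b_i=\pm b$ for a known $b>0$. If $\sum_i a_i=0$, the Pearson payment of \cite{kmw} is $\frac{2}{N-1}\sum_i a_ib_i-\frac{b^2}{N}\sum_i a_i^2$. A seller who knows nothing can report $a_i=2^{-i}$ for $i<N$. She then learns $\sum_{i<N}2^{-i}(b_i-b_N)$, which determines every $b_i$ unless they are all equal.} How much leakage does truthfulness force? Second, general MPC without an honest majority needs oblivious transfer (OT), whereas fair exchange of verifiable goods on a ledger can be built from hash functions \cite{fairswap}. Could another payment function, an approximate price or a little extra leakage remove the need for OT?

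We answer both questions for the pricing stage, which we call the \emph{appraisal}. We ask for quantitative versions of the three properties of \cite{kmw}.

\begin{description}
\item[Trust-free] The sellers compute a public price in $[0,1]$ by exchanging messages.
\item[Truthful] Misreporting does not raise the expected price, and each of the $N$ tasks that a seller skips lowers it by at least $\kappa/N$.
\item[Secure] Each seller's view, \emph{including the price}, is computationally indistinguishable from one that carries at most $L$ nats of new information about the other's labels.
\end{description}

We assume independent tasks and a known prior whose entries are bounded below. The sellers choose their effort and reports strategically and then run the appraisal as prescribed. Let $\rho$ be the distance of the prior from independence, so that difficult tasks have small $\rho$. The answer depends on the ratio $K=\kappa/\rho$. For $1/\poly\le\kappa\le c\min\{1,\rho\sqrt N\}$, where the upper limit is the largest feasible value up to a constant, Theorem~\ref{thm:main} gives the following.

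\begin{center}
\begin{tabular}{ll}
\toprule
Permitted leakage $L$ & A truthful appraisal\\
\midrule
$L\ge C(K+K^2)$ & exists, and uses no cryptography\\
$CK^2/N\le L\le c(K+K^2)$ & exists if and only if OT exists\\
$L<cK^2/N$ & does not exist, even with a trusted center\\
\bottomrule
\end{tabular}
\end{center}

The first row is achieved by comparing a random sample of labels in the open. Any protocol that improves on this by a large enough constant factor yields OT, and OT in turn improves on it by a factor $\Omega(N)$.

The main work is the necessity of OT below $K^2$. Known completeness theorems for exact secure computation do not apply. We do not know the payment function, and the protocol may leak many labels outright. All we know is that the price reacts slightly to each task. We first turn this reaction into a weak correlation with the inner product of two random vectors. We then run the protocol along many lines of a finite plane. Two lines meet in at most one point, so the reactions to single tasks add up while all other behavior of the payment averages out. Finally the sellers reveal almost all coordinates, each in one direction only. The contribution of the few unrevealed coordinates is noise that neither can predict, and noise gives OT.

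\subsection{Road map}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} collects the tools we use. The model and the main theorem are in Section~\ref{sec:model}, and the proof is in Section~\ref{sec:proof}. Section~\ref{sec:ext} adds the buyer and further sellers. Section~\ref{sec:concl} discusses the limits of the result.

\section{Related work}\label{sec:related}

\paragraph{Peer prediction}
Peer prediction elicits unverifiable reports by scoring them against one another \cite{mrz,dg,safp,ks}. Ghosh et al.\ \cite{glrs} combine it with differential privacy, using a center that sees the reports. SMind \cite{kmw} removes the center, but does not bound the information in the price or address whether MPC is needed. Our two protocols are simple adaptations of the logarithmic score of \cite{mrz}. Our contribution is to show that they are optimal in their respective settings.

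\paragraph{Communication and information complexity}
Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps} proved that estimating a correlation to within $\sigma$ takes $\Omega(1/\sigma^2)$ bits of communication, however many samples are available. The Gap-Hamming bound \cite{cr} is closely related. These are the information-theoretic ancestors of our $K^2$ term. They do not constrain what a bounded party learns from a long encrypted transcript. Corollary~\ref{cor:est} shows that beating the $1/\sigma^2$ bound in computational leakage implies OT.

\paragraph{Necessity of oblivious transfer}
Noisy channels give OT \cite{ck}, as does exact secure evaluation of many finite functions \cite{kilian}, and weak forms of OT can be amplified \cite{dks,wul}. The closest results that allow leakage concern two-party differential privacy. Haitner, Mazor, Shaltiel and Silbak \cite{hmss} obtain OT from a noisy bit with bias at least a constant times $\varepsilon^2$ and log-ratio leakage $\varepsilon$. Lemma~\ref{lem:channel} follows their repetition-based amplification, with an analysis in Hellinger distance. Haitner, Mazor, Silbak and Tsfadia \cite{hmst} obtain key agreement from private inner products with error $o(\sqrt N)$. With Yan \cite{hmsty}, they obtain OT from error $O(N^{1/6})$. We borrow from \cite{hmst} the idea of revealing complementary sets of coordinates, and add a third set that stays hidden. The privacy notion in these papers is incomparable with ours. The two inner product results need an accurate estimate, whereas our price may be one bit whose correlation with the inner product is polynomially small.

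\section{Preliminaries}\label{sec:prelim}

\subsection{Cryptographic building blocks}

All objects are indexed by a security parameter $n$, and bounds are required for all sufficiently large $n$. \emph{Efficient} means computable by randomized circuits of size $\poly(n)$, for honest parties and adversaries alike. We ignore the exponentially small errors caused by finite precision. Two ensembles are \emph{indistinguishable}, written $\approx$, if every efficient test has negligible advantage between them.

A party's \emph{view} consists of her input, her coins and all messages she sees. Security is semi-honest: parties follow the protocol and then examine their views. A public coin can therefore be tossed by either party. A \emph{public output} is an efficient function of the transcript.

In \emph{oblivious transfer}, a sender holds two bits and a receiver chooses one of them. The receiver learns that bit and nothing about the other, and the sender learns nothing about the choice.

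\begin{lemma}[Secure computation \cite{gmw,bgw}]\label{lem:mpc}
If OT exists, every efficient randomized function of two inputs can be computed with public output so that each party's view can be simulated, up to indistinguishability, from her input and the output. For $r$ parties with private channels, the same holds unconditionally for every coalition of fewer than $r/2$ parties.
\end{lemma}

\begin{lemma}[Amplification of weak OT \cite{wul}]\label{lem:wot}
There is a constant $\varepsilon_0>0$ with the following property. Suppose an efficient protocol without inputs gives bits $s_0,s_1$ to the first party and bits $\tau,s$ to the second. Let $E$ indicate that $s\ne s_\tau$. Suppose that $\Pr[E=1]\le\varepsilon_0$, and that an efficient algorithm given $E$ has probability at most $1/2+\varepsilon_0$ of guessing $\tau$ from the first view, or of guessing $s_{1-\tau}$ from the second view. Then OT exists.
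\end{lemma}

\subsection{Information measures}

Logarithms are natural. We write $I$ for mutual information, $H$ for entropy and $\TV$ for total variation distance. The squared Hellinger distance $h^2(Q,Q')=\sum_z(\sqrt{Q(z)}-\sqrt{Q'(z)})^2$ is subadditive over products. It is at most the Kullback--Leibler divergence, and $h^2/2\le\TV\le h$.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(i)] If $V_1,\dots,V_M$ are independent given $(X,Y)$, then $I(Y;V_1,\dots,V_M\mid X)\le\sum_jI(Y;V_j\mid X)$.
\item[(ii)] If a sign $e$ takes each value with probability at least $1/5$, and $Q_\pm$ is the law of $V$ given $e=\pm1$, then $h^2(Q_+,Q_-)\le10\,I(e;V)$.
\item[(iii)] If $y$ is uniform on $\{\pm1\}^d$ and $z$ is a random vector in $[-1,1]^d$, then $\E\ip yz\le\sqrt{2d\,I(y;z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the entropy of the $V_j$ is subadditive given $X$ and additive given $(X,Y)$. For (ii), let $Q$ be the law of $V$. Then $I(e;V)\ge\frac15(h^2(Q_+,Q)+h^2(Q_-,Q))$, and the triangle inequality finishes the proof. For (iii), the Donsker--Varadhan inequality gives $\lambda\E\ip yz\le I(y;z)+\lambda^2d/2$ for all $\lambda>0$. Optimize over $\lambda$.
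\end{proof}

\section{Trust-free, Truthful, and Secure Appraisal}\label{sec:model}

\subsection{Model and setting}

There are $N\le\poly(n)$ tasks. If seller 1 works on task $i$, she obtains a label $X_i$ in a finite set $\Sigma_1$. Seller 2 likewise obtains $Y_i\in\Sigma_2$.

\begin{assumption}\label{as:prior}
The pairs $(X_i,Y_i)$ are independent with a common, publicly known law $P$. Every entry of $P$ is at least a constant $\mu>0$, and $P$ is not a product distribution.
\end{assumption}

The prior may depend on $n$. Write $P_1,P_2$ for its marginals, and put
\[
\Delta(u,v)=P(u,v)-P_1(u)P_2(v),\qquad \rho=\sum_{u,v}|\Delta(u,v)|.
\]
Some noise in the labels has to be assumed. If they always coincide, the sellers have nothing to hide from each other.

\begin{definition}[Appraisal]
An appraisal is an efficient two-party protocol whose inputs are the sellers' reports, in $\Sigma_1^N$ and $\Sigma_2^N$, and whose public output is a price $Z\in[0,1]$.
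\end{definition}

As in SMind, the reports are fixed before the appraisal starts, and the goods are delivered after it ends. The price may be any randomized function of the reports.

\subsection{Protocol design goals}

An appraisal is trust-free by definition. To define truthfulness, let a \emph{strategy} work on tasks one at a time, adaptively, stop at any point, and then submit an arbitrary randomized report. Let $S$ be the set of tasks it skips. The \emph{honest} strategy works on every task and reports the labels obtained.

\begin{definition}[$\kappa$-truthful]
An appraisal is $\kappa$-truthful if, when either seller is honest, every strategy of the other gives an expected price at least $\kappa\,\E|S|/N$ below that of the honest strategy.
\end{definition}

Suppose that each seller is paid $DZ$ plus a fixed amount, and that each label costs her $\textsc{Cost}$. Then honesty is a Bayesian Nash equilibrium exactly when the appraisal is $\kappa$-truthful for $\kappa=N\cdot\textsc{Cost}/D$. So $\kappa$ is the ratio of the cost of the work to the money at stake, deposits included.

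\begin{definition}[Leakage]\label{def:leak}
Let $V_1,V_2$ be the views of a protocol run on random inputs $(X,Y)$. The protocol \emph{leaks at most $L$} if there are random strings $\tV_1,\tV_2$ of polynomial length, each jointly distributed with $(X,Y)$, such that
\[
(X,Y,V_j)\approx(X,Y,\tV_j)\quad(j=1,2),\qquad I(Y;\tV_1\mid X)\le L,\qquad I(X;\tV_2\mid Y)\le L .
\]
For an appraisal, the inputs are the honest reports.
\end{definition}

We call $\tV_j$ a \emph{simulated view}. It need not be efficiently samplable. A protocol that securely computes a price leaks at most the information in that price. The definition also covers protocols that disclose some labels, or noisy versions of all of them. It asks for no privacy on other input distributions, which makes the lower bounds stronger.

\subsection{The main theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\mu>0$ there are constants $c,C>0$ such that the following holds under Assumption~\ref{as:prior}. Let $\kappa\ge1/\poly(n)$ and $K=\kappa/\rho$.
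\begin{enumerate}
\item[(a)] If some $\kappa$-truthful appraisal leaks at most $c(K+K^2)$, then OT exists.
\item[(b)] If a $\kappa$-truthful appraisal leaks at most $L$, then $L\ge cK^2/N$ and $\kappa\le C\min\{1,\rho\sqrt N\}$. This holds even if a trusted center computes and announces the price.
\end{enumerate}
Suppose in addition that $\kappa\le c\min\{1,\rho\sqrt N\}$.
\begin{enumerate}
\item[(c)] Unconditionally, some $\kappa$-truthful appraisal leaks at most $C(K+K^2)$.
\item[(d)] If OT exists, some $\kappa$-truthful appraisal leaks at most $CK^2/N$.
\end{enumerate}
\end{theorem}

The construction in (a) uses the appraisal as a black box, and the resulting OT is secure for all large $n$. Parts (a) and (b) use only seller 1's incentives, so they also apply when the two sellers receive different public prices.

\section{Proof of Main Theorem}\label{sec:proof}

Section~\ref{sec:game} constructs the two protocols, proves (b), and reduces (a) to a statement about random signs. Section~\ref{sec:crypto} proves that statement.

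\subsection{Truthfulness: game theoretic analysis}\label{sec:game}

\subsubsection{Two truthful appraisals}

Define the score
\[
f(u,v)=\frac{\mu^2}{\rho}\ln\frac{P(u,v)}{P_1(u)P_2(v)} .
\]
The numerator and denominator inside the logarithm are at least $\mu^2$ and differ by at most $\rho$, so $|f|\le1$. For a sample size $1\le t\le N$ and a width $w\ge4(\sqrt t+t\rho/\mu)$, consider the following price.

\begin{description}
\item[Sample] Choose a uniformly random set $J$ of $t$ tasks.
\item[Score] For each $i\in J$, independently draw a sign $\xi_i$ whose mean is the score of the two reports on task $i$.
\item[Pay] Draw $Z\in\{0,1\}$ with mean $g(\sum_{i\in J}\xi_i)$, where $g(z)=\frac12+\frac1{4w}\max\{-w,\min\{z,w\}\}$.
\end{description}

\begin{lemma}\label{lem:truth}
This price is $\kappa$-truthful for $\kappa=\mu^2\rho t/(10w)$.
\end{lemma}

\begin{proof}
By symmetry, consider seller 1. Let $\psi(u'\mid u)=\E[f(u',Y_i)\mid X_i=u]$ and $\psi(u')=\E f(u',Y_i)$. Nonnegativity of Kullback--Leibler divergence gives
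\[
\psi(u'\mid u)\le\psi(u\mid u),\qquad \psi(u')\le0\le\psi(u'\mid u').
\]
Pinsker's inequality gives $\E f(X_i,Y_i)\ge\mu^2\rho/2$. Also $|\psi(u'\mid u)-\psi(u')|\le\|P(\cdot\mid u)-P_2\|_1\le\rho/\mu$. Hence all these means have absolute value at most $2\rho/\mu$.

Take independent signs with means in this range, and regard $\E g(\sum\xi_i)$ as a function of the means. If $z$ is the sum of the signs other than $\xi_i$, the $i$th partial derivative is
\[
\tfrac12\E[g(z+1)-g(z-1)]\ \ge\ \frac{\Pr[|z|\le w-1]}{4w}\ \ge\ \frac1{5w}.
\]
The last step is Chebyshev's inequality, since $\Var z\le t$ and $w-1-|\E z|\ge3\sqrt t$.

Now fix a strategy. Condition on $J$, the seller's coins and the labels she has seen when she stops. The tasks remain independent, and skipped tasks still have law $P$. Compare her reports with the honest reports under this conditioning. On a task she worked on, honesty gives $\xi_i$ at least as large a mean. On a skipped task, it gives a mean larger by at least $\mu^2\rho/2$. She therefore loses at least $|S\cap J|\mu^2\rho/(10w)$. Finally, $\E|S\cap J|=t\,\E|S|/N$.
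\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
Take $c\le\mu^3/80$, so that $K\le\frac{\mu^2}{80}\min\{\sqrt N,\mu/\rho\}$.

For (c), put $t=\lceil(80K/\mu^2)^2\rceil\le N$ and $w=4(\sqrt t+t\rho/\mu)$. Since $\rho\le2$,
\[
K':=\frac{\mu^2t}{10w}\ge\frac{\mu^2}{80}\min\{\sqrt t,\mu/\rho\}\ge\max\{K,\mu^3/160\}.
\]
With probability $K/K'$, decided by a public coin, the sellers exchange their reports on $J$ and compute the price in the open. Otherwise the price is a fair public coin. By Lemma~\ref{lem:truth} this is $\kappa$-truthful. Each alphabet has size at most $1/\mu$, so the real views carry at most $(K/K')\,t\ln(1/\mu)=O(K+K^2)$ nats.

For (d), put $t=N$ and $w=\mu^2N/(10K)$, which is an admissible width. Compute the price by Lemma~\ref{lem:mpc}. The leakage is at most $I(X,Y;Z)\le I(\xi;Z)$. Bound this by the $\chi^2$ divergence, and use that $g\in[1/4,3/4]$ is $1/(4w)$-Lipschitz:
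\[
I(\xi;Z)\le\frac{\Var g(\sum_i\xi_i)}{\E Z\,(1-\E Z)}\le\frac{N}{3w^2}=O(K^2/N).\qedhere
\]
\end{proof}

\subsubsection{What every truthful appraisal measures}

For an appraisal run on honest reports, let
\[
q(u,v)=\sum_{i=1}^N\E[Z\mid X_i=u,\ Y_i=v].
\]
A \emph{contrast} is a number $q(u_+,v_+)-q(u_+,v_-)-q(u_-,v_+)+q(u_-,v_-)$, where $u_+\ne u_-$ and $v_+\ne v_-$.

\begin{lemma}\label{lem:contrast}
A $\kappa$-truthful appraisal has a contrast of at least $K$.
\end{lemma}

\begin{proof}
Seller 1 can skip task $i$ alone and report a fresh sample from $P_1$ on it. This changes the law of the $i$th pair from $P$ to $P_1\otimes P_2$, and must cost her at least $\kappa/N$. Summing over $i$ gives $\sum_{u,v}\Delta(u,v)q(u,v)\ge\kappa$. The rows and columns of $\Delta$ sum to zero, so for any fixed $u_0,v_0$,
\[
\sum_{u,v}\Delta(u,v)\big[q(u,v)-q(u,v_0)-q(u_0,v)+q(u_0,v_0)\big]\ge\kappa .
\]
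Some bracket has absolute value at least $\kappa/\rho$. Exchange $u$ and $u_0$ if it is negative.
\end{proof}

\begin{definition}[Sign protocol]
A sign protocol is an efficient protocol with independent uniform inputs $x,y\in\{\pm1\}^N$ and a public output $Z\in[-\frac12,\frac12]$. Its \emph{gain} is $k=\E[Z\ip xy]$.
\end{definition}

By Cauchy--Schwarz, $k\le\sqrt N/2$.

\begin{lemma}\label{lem:embed}
Suppose the entries of $P$ are at least $\mu$. An appraisal that has a contrast $\Gamma$ and leaks at most $L$ gives a sign protocol that has gain $\mu\Gamma$ and leaks at most $L$.
\end{lemma}

\begin{proof}
Write $P=4\mu P'+(1-4\mu)P''$, where $P'$ is uniform on $\{u_+,u_-\}\times\{v_+,v_-\}$ and $P''$ is a distribution. Public coins $\omega$ make each task independently \emph{active} with probability $4\mu$, and draw a pair from $P''$ for each inactive task. The sellers use $(X_i,Y_i)=(u_{x_i},v_{y_i})$ on active tasks and the public pair on the others. They run the appraisal and output the price minus $\frac12$.

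The inputs $(X,Y)$ have the honest law. When task $i$ is inactive, $x_iy_i$ is a uniform sign independent of the price. Thus the gain is $\mu\sum_{a,b\in\{\pm1\}}ab\,q(u_a,v_b)=\mu\Gamma$.

Simulate seller 1's view by $(x,\omega,\tV_1)$, drawing $\tV_1$ from its conditional law given $(X,Y)$. Given $(X,Y)$, the triple $(x,y,\omega)$ is efficiently samplable, and it is independent of the real or simulated view of the appraisal. So indistinguishability is preserved. Since $(x,\omega)$ determines $X$,
\[
I(y;\omega,\tV_1\mid x)=I(y;\tV_1\mid x,\omega,X)\le I(x,y,\omega,Y;\tV_1\mid X)=I(Y;\tV_1\mid X)\le L .
\]
Seller 2 is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The two lemmas, which apply equally when a center announces the price, give a gain $k\ge\mu K$. Hence $K\le\sqrt N/(2\mu)$. Skipping every task shows that $\kappa\le1$. Let $\widetilde Z$ be the output read from seller 1's simulated view. Indistinguishability and $k\ge1/\poly(n)$ give $\E\ip y{\widetilde Zx}\ge k/2$. Since $I(y;\widetilde Zx)\le L$, Lemma~\ref{lem:info}(iii) gives $L\ge k^2/(8N)$.
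\end{proof}

\subsection{Necessity of oblivious transfer: cryptographic analysis}\label{sec:crypto}

By Lemmas~\ref{lem:contrast} and~\ref{lem:embed}, part (a) follows from the next theorem, with $c\le c_1\mu^2/2$.

\begin{theorem}\label{thm:core}
There is an absolute constant $c_1>0$ such that, if a sign protocol has gain $k\ge1/\poly(n)$ and leaks at most $c_1\max\{k,k^2\}$, then OT exists.
\end{theorem}

We turn the sign protocol into a noisy channel, in one way when $k\le1$ and in another when $k>1$. From now on we use a public coin to round its output to a sign $Z\in\{\pm1\}$ with the same conditional mean. This changes neither the gain nor the leakage bound.

\subsubsection{From a noisy channel to oblivious transfer}

\begin{definition}[Channel]
A channel is an efficient protocol without inputs in which seller $j$ outputs a sign $a_j$. Its \emph{noise} is $e=a_1a_2$ and its \emph{bias} is $\beta=\E e$. It has \emph{defect} at most $\eta$ if, for each seller, her views conditioned on $e=+1$ and on $e=-1$ are indistinguishable from laws $Q_+$ and $Q_-$, respectively, with $h^2(Q_+,Q_-)\le\eta$.
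\end{definition}

\begin{lemma}\label{lem:channel}
There is a constant $c_0>0$ such that a channel with bias $1/\poly(n)\le\beta\le1/2$ and defect $\eta\le c_0\beta$ implies OT.
\end{lemma}

\begin{proof}
Fix $R\ge2$ with $\exp(-2R)\le\varepsilon_0/2$. Let $M$ be the least power of two with $\lambda:=\big(\frac{1+\beta}{1-\beta}\big)^M\ge\exp(R)$. Then $\lambda\le\exp(2R)$ and $M\beta\le R$.

\emph{Blocks.} A block of size 1 is one run of the channel. The outputs and noise of a block are those of its first run. To make a block of size $2j$, make two blocks of size $j$. Seller 1 announces the product of her two outputs. Seller 2 says whether it equals the product of her own, that is, whether the two noises agree. If so, they concatenate the blocks. Otherwise they discard both and try again.

An attempt succeeds with probability at least $1/2$, so a block of size $M$ takes at most $M^2$ runs in expectation. By induction, its retained runs are distributed as $M$ independent runs conditioned on equal noise, and the discarded material is independent of them. Its noise is $+1$ with probability $\lambda/(1+\lambda)$.

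\emph{Weak OT.} Make two pairs of blocks of size $M$, numbered $0$ and $1$. For each pair, seller 1 announces the product of her outputs, which tells seller 2 whether the two noises agree. Seller 2 accepts if they agree in exactly one pair, and privately calls that pair $\tau$. Otherwise the sellers start again. She accepts with probability at least $1/(2\lambda)$. Let $s_i$ be seller 1's output in the first block of pair $i$, and let $s$ be seller 2's output in the first block of pair $\tau$.

An error occurs when both noises of pair $\tau$ are $-1$. This has probability $1/(1+\lambda^2)\le\varepsilon_0/2$.

Given the four noises, a seller's views of the $4M$ retained runs are independent. By a hybrid argument and subadditivity of $h^2$, an efficient test of these views distinguishes any two values of the four noises with advantage at most
\[
\sqrt{4M\eta}+o(1)\le2\sqrt{c_0R}+o(1).
\]
Apart from discarded material, seller 1's whole view is a fixed function of her views of these runs. Given the error bit, $\tau$ is uniform by symmetry. So the bound applies to her advantage in guessing $\tau$.

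Given $\tau$, seller 2's view is likewise a fixed function of her views of the runs. Given also the error bit, the noises in pair $1-\tau$ are equally likely to be $(+1,-1)$ and $(-1,+1)$. Guessing $s_{1-\tau}$ amounts to deciding between them, so the same bound applies.

Stop the protocol after $n$ times its expected number of runs. This changes all probabilities by at most $1/n$. Choose $c_0$ with $2\sqrt{c_0R}\le\varepsilon_0/2$ and apply Lemma~\ref{lem:wot}.
\end{proof}

\subsubsection{Small gain: use one task}

\begin{lemma}\label{lem:small}
A sign protocol that has gain $k>0$ and leaks at most $L$ gives a channel with bias $k/N\le1/2$ and defect at most $10L/N$.
\end{lemma}

\begin{proof}
Run the protocol on uniform inputs and choose a public uniform index $i$. Output $a_1=x_i$ and $a_2=y_iZ$. The noise $x_iy_iZ$ has mean $k/N$.

Let $\tilde e$ be the noise computed from $(x,y,i,\tV_1)$. It takes each value with probability at least $1/4-o(1)$. Conditioning on the value of the noise therefore preserves indistinguishability. Given $(i,x,\tV_1)$, the signs $\tilde e$ and $y_i$ determine each other, so
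\[
H(\tilde e\mid i,x,\tV_1)=\frac1N\sum_{j=1}^NH(y_j\mid x,\tV_1)\ge\frac1NH(y\mid x,\tV_1)\ge\ln2-\frac LN .
\]
Hence $I(\tilde e;i,x,\tV_1)\le L/N$, and Lemma~\ref{lem:info}(ii) bounds the defect. Seller 2 is symmetric.
\end{proof}

This tolerates leakage of order $k$. To tolerate order $k^2$, we have to use many tasks together.

\subsubsection{Large gain: spread the tasks over a plane}

Repeating the protocol on the same inputs would estimate $\E[Z\mid x,y]$, about which we know almost nothing. We instead repeat it on sets of coordinates that barely overlap, as in a Nisan--Wigderson design \cite{nw}.

\begin{definition}[Estimator]
A $\delta$-estimator is an efficient protocol with independent uniform inputs $x,y\in\{\pm1\}^T$, where $n\le T\le\poly(n)$, that leaks at most $\delta T$ and has a public output $\widehat W\in[-T,T]$ with $\E(\widehat W-\ip xy)^2\le\delta T$.
\end{definition}

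\begin{lemma}\label{lem:spread}
Let $\delta\in(0,1)$ be a constant. A sign protocol that has gain $k\ge1$ and leaks at most $L=\delta^2k^2/2$ gives a $\delta$-estimator.
\end{lemma}

\begin{proof}
\emph{Symmetrization.} Draw a public uniform permutation $\pi$ and public uniform signs $\sigma_0,\dots,\sigma_N$. Run the protocol on $x'_i=\sigma_ix_{\pi(i)}$ and $y'_i=\sigma_0\sigma_iy_{\pi(i)}$, and multiply its output by $\sigma_0$. The pair $(x',y')$ is uniform and independent of these coins. So the leakage bound is unchanged, and the new output $Z$ satisfies $\E Z=\E Zx_i=\E Zy_i=0$ and $\E Zx_iy_i=k/N$. With $b=k/N$, this says that
\begin{equation}\label{eq:sym}
\E[Z\mid x_i,y_i]=b\,x_iy_i\qquad\text{for every }i.
\end{equation}

\emph{Construction.} Put $m=\lceil N/(\delta k^2)\rceil$. Since $k^2\le N$, we have $m\le2N/(\delta k^2)$. Let $p$ be the least prime above $\max\{N,m,n\}$. Index the inputs by the $T=Np$ points of $\{1,\dots,N\}\times\mathbb F_p$. Consider the $mp$ lines
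\[
\{(i,\ \alpha i+\alpha'):1\le i\le N\},\qquad \alpha\in\{1,\dots,m\},\quad\alpha'\in\mathbb F_p .
\]
Each point lies on $m$ lines, and two distinct lines share at most one point. Run the symmetrized protocol with fresh coins on each line $\ell$, obtaining $Z_\ell$. Output $\widehat W=\sum_\ell Z_\ell/(mb)$, truncated to $[-T,T]$.

\emph{Accuracy.} Let $W=\ip xy$. Disjoint lines give independent outputs of mean zero. If two distinct lines meet, their outputs are independent given the inputs at the common point, so \eqref{eq:sym} gives $\E Z_\ell Z_{\ell'}=b^2$. Therefore
\[
\E\Big(\sum_\ell Z_\ell\Big)^2=mp+Tm(m-1)b^2,\qquad \E\Big[W\sum_\ell Z_\ell\Big]=Tmb,\qquad \E W^2=T .
\]
It follows that $\E(\sum_\ell Z_\ell-mbW)^2=mp-Tmb^2\le mp$. Truncation only reduces the error, so
\[
\E(\widehat W-W)^2\le\frac{p}{mb^2}=\frac{N}{mk^2}\,T\le\delta T .
\]

\emph{Leakage.} Simulate a seller's views on the different lines independently given the inputs. By Lemma~\ref{lem:info}(i), they carry at most $mpL\le\delta T$ nats in total.

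For indistinguishability, replace real views by simulated ones one line at a time. The simulation may be inefficient, so the step for a line $\ell$ needs some care. Sample the inputs outside $\ell$ in advance. Every other line now has at most four possible inputs, since it meets $\ell$ in at most one point. For each of these inputs, sample in advance a real or simulated view, as the hybrid requires. All this data has polynomial size and is independent of the inputs and view on $\ell$. Given the data, the hybrid is an efficient function of the inputs and view on $\ell$. Fixing the best value of the data turns a test between neighboring hybrids into a test for a single run with at least the same advantage.
\end{proof}

\subsubsection{Large gain: make noise from unrevealed tasks}

The error of an estimator cannot serve as noise, because a seller might know it. We create fresh noise by leaving out some coordinates.

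\begin{lemma}\label{lem:noise}
For every constant $\eta>0$ there is a constant $\delta\in(0,1)$ such that every $\delta$-estimator gives a channel with bias in $[0.1,0.2]$ and defect at most $\eta$.
\end{lemma}

Let $\gamma\in(0,1)$ be a small constant, chosen later, and put $\delta=\gamma^2$. The sellers proceed as follows.

\begin{description}
\item[Estimate] Run the estimator on uniform inputs, obtaining $\widehat W$.
\item[Split] Publicly and independently put each coordinate in $C_0$, $C_1$ or $C_2$, with probabilities $\gamma$, $\frac{1-\gamma}2$ and $\frac{1-\gamma}2$. Write $W_j=\sum_{i\in C_j}x_iy_i$.
\item[Reveal] Seller 2 sends $y_{C_1}$ and seller 1 sends $x_{C_2}$. They draw a public uniform $\zeta\in[0,1)$, and compute respectively
\[
A_1=\frac{W_1}{\sqrt{2\gamma T}}+\zeta,\qquad A_2=\frac{\widehat W-W_2}{\sqrt{2\gamma T}}+\zeta .
\]
\end{description}

We analyze each seller in her \emph{simulated experiment}, where her view of the estimator is replaced by the simulated view and $\widehat W$ is read from it. The mean squared error there is at most $\delta T+o(1)$, by indistinguishability. Let $F$ be her whole view after the three steps, and let $G=A_2-A_1$. We show that, given $F$, the difference $G$ is nearly a centered Gaussian of variance $1/2$.

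\begin{claim}\label{cl:gauss}
In either seller's simulated experiment, for every fixed real $t$,
\[
\E\Big|\E[\exp(\mathrm itG)\mid F]-\exp(-t^2/4)\Big|\le O_t(\gamma^{1/4})+o(1),
\]
where the implied constant depends only on $t$.
\end{claim}

\begin{proof}
We treat seller 1; seller 2 is symmetric. The proof uses two independent copies, as in the study of random projections \cite{df}.

Let $G_0=W_0/\sqrt{2\gamma T}$. Then $G-G_0=(\widehat W-\ip xy)/\sqrt{2\gamma T}$ has second moment at most $\gamma/2+o(1)$. So it suffices to prove the bound for $\varphi=\E[\exp(\mathrm itG_0)\mid F]$. The central limit theorem gives $\E\varphi=\exp(-t^2/4)+o(1)$. It remains to show that
\begin{equation}\label{eq:second}
\E|\varphi|^2=\exp(-t^2/2)+O_t(\sqrt\gamma)+o(1),
\end{equation}
since then $\E|\varphi-\exp(-t^2/4)|^2=O_t(\sqrt\gamma)+o(1)$.

Let $U=C_0\cup C_2$ and $F_0=(x,\tV_1,C_1,y_{C_1})$, so that $F=(F_0,C_0,\zeta)$. Draw $y'$ from the law of $y$ given $F_0$, conditionally independently of everything else. Given $(F_0,y,y')$, each $i\in U$ lies in $C_0$ independently with probability $\gamma'=2\gamma/(1+\gamma)$. Hence $y$ and $y'$ are also independent and identically distributed given $F$, and
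\[
\E|\varphi|^2=\E\exp(\mathrm itB),\qquad B=\frac1{\sqrt{2\gamma T}}\sum_{i\in U}\mathbf 1[i\in C_0]\,x_i(y_i-y'_i).
\]
Given $(F_0,y,y')$, this is a sum of independent terms of size at most $2/\sqrt{2\gamma T}=o(1)$. Its conditional mean and variance are
\[
\bar B=\frac{\gamma'}{\sqrt{2\gamma T}}\sum_{i\in U}x_i(y_i-y_i'),\qquad
v=\frac{2(1-\gamma')}{1+\gamma}\cdot\frac{|U|-\ip{y_U}{y'_U}}{T}\le4 .
\]
By Taylor expansion of each factor, its conditional characteristic function is $\exp(\mathrm it\bar B-t^2v/2)+o(1)$, uniformly in the conditioning.

The triples $(x,y,U)$ and $(x,y',U)$ have the same law. So $\sum_Ux_iy_i$ and $\sum_Ux_iy_i'$ both have second moment at most $T$, and $\E\bar B^2\le8\gamma$.

For every fixed value of $C_1$,
\[
I(y_U;y'_U)\le I(y_U;x,\tV_1,y_{C_1})\le I(y;\tV_1\mid x)\le\delta T .
\]
Multiplying $y'_U$ by the sign of $\ip{y_U}{y'_U}$ adds at most $\ln2$ to this information. Lemma~\ref{lem:info}(iii) then gives
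\[
\E|\ip{y_U}{y'_U}|\le\sqrt{2T(\delta T+\ln2)}=(\sqrt2\,\gamma+o(1))T .
\]
Since $|U|/T$ converges to $(1+\gamma)/2$ in mean, $\E|v-1|=O(\gamma)+o(1)$. The bounds on $\bar B$ and $v$ prove \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\nu\in(0,1/2)$ be a small constant. After the three steps, each seller $j$ announces whether the fractional part of $A_j$ is below $\nu$. If both are, they \emph{keep} the run and output $a_j=(-1)^{\lfloor A_j\rfloor}$. Otherwise they try again, at most $n$ times.

A centered Gaussian of variance $1/2$, reduced modulo $2$, has the smooth, even, positive density
\[
\phi(z)=\pi^{-1/2}\sum_{j\in\mathbb Z}\exp(-(z+2j)^2).
\]
In a seller's simulated experiment, define
\[
D(F)=\sup_{J}\Big|\Pr[G\bmod2\in J\mid F]-\int_J\phi\Big|,
\]
where $J$ ranges over the arcs of length $\nu$ in $\mathbb R/2\mathbb Z$. The indicator of such an arc lies between two trigonometric polynomials whose integrals differ by as little as we like. Moving the arc changes only the phases of their coefficients. Apply Claim~\ref{cl:gauss} to their finitely many frequencies. For $\gamma$ small enough in terms of $\nu$, and $n$ large, we obtain $\E D(F)\le\nu^3$.

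Consider seller 1. Her view $F$ determines the fractional part $z$ of $A_1$, and $\Pr[z<\nu]=\nu$ because of $\zeta$. Suppose $z<\nu$. The run is kept with noise $+1$ exactly when $G\bmod2\in[-z,\nu-z)$. It is kept with noise $-1$ exactly when $G\bmod2\in[1-z,1+\nu-z)$. Given $F$, these events have probabilities
\[
\nu\phi(0)+O(\nu^2+D(F))\qquad\text{and}\qquad\nu\phi(1)+O(\nu^2+D(F)).
\]
Their unconditional probabilities are therefore $\nu^2(\phi(0)+O(\nu))$ and $\nu^2(\phi(1)+O(\nu))$. Moreover, the law of $F$ given either event is within total variation distance $O(\nu)$ of its law given only $z<\nu$. The two conditional laws $Q_+,Q_-$ thus satisfy $h^2(Q_+,Q_-)=O(\nu)$. The same argument with $-G$ applies to seller 2.

Both events have probability bounded below by a constant. Both can be decided efficiently from $(x,y)$ and the seller's view. So their real probabilities differ negligibly from the simulated ones, and the real conditional views are indistinguishable from $Q_\pm$. In a kept run the two announcements are constant. Discarded runs are independent of the kept run and can be appended to both $Q_+$ and $Q_-$. All $n$ attempts fail with negligible probability.

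We have a channel with defect $O(\nu)$ and bias
\[
\frac{\phi(0)-\phi(1)}{\phi(0)+\phi(1)}+O(\nu)=0.169\ldots+O(\nu).
\]
Choose $\nu$ small enough in terms of $\eta$, and then $\gamma$ in terms of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $\delta$ be given by Lemma~\ref{lem:noise} for $\eta=c_0/10$, and put $c_1=\min\{c_0/10,\delta^2/2\}$. For the values of $n$ with $k\le1$, use Lemma~\ref{lem:small}. For the others, use Lemmas~\ref{lem:spread} and~\ref{lem:noise}. The proofs of these lemmas apply along any infinite set of $n$. For all large $n$ we obtain a channel with bias $1/\poly(n)\le\beta\le1/2$ and defect at most $c_0\beta$. Lemma~\ref{lem:channel} gives OT.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The same argument applies to sellers who only want to measure their agreement, and gives a computational counterpart of the bound of \cite{hlps}.

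\begin{corollary}\label{cor:est}
Let the parties hold $N\le\poly(n)$ independent pairs of unbiased signs with correlation $\theta$, and let $0<\sigma\le1/8$. Suppose an efficient protocol has a public output $\hat\theta$ such that, for every choice of $\theta=\theta(n)\in[0,1/2]$, we have $\E(\hat\theta-\theta)^2\le\sigma^2$ and the protocol leaks at most $c_1/(256\sigma^2)$. Then OT exists.
\end{corollary}

\begin{proof}
Let $Z$ indicate that $\hat\theta\ge2\sigma$. Its mean is at most $1/4$ at $\theta=0$ and at least $3/4$ at $\theta=4\sigma$. So the mean has derivative at least $1/(8\sigma)$ at some $\theta$ in between. That derivative equals $\frac14\sum_{u,v}uv\,q(u,v)$, so there is a contrast of at least $1/(2\sigma)$. The prior has entries at least $1/8$. Lemma~\ref{lem:embed} gives a gain of at least $1/(16\sigma)$, and Theorem~\ref{thm:core} applies.
\end{proof}

\section{Extension to multiple sellers}\label{sec:ext}

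Now let a constant number $r$ of parties communicate over private channels and a public board. Of these, $d\ge2$ are sellers. The rest, such as the buyer, have no input. A smart contract has no secrets, so it is part of the board.

Tasks are independent, and the known prior $P$ on $d$-tuples of labels has entries at least $\mu$. Consider a protocol that publishes a price $Z\in[0,1]$ for seller 1. Treat the labels of all other sellers as one label $Y_i$, and define $\rho>0$, truthfulness for seller 1 and $K=\kappa/\rho$ as before. Define the leakage to a coalition as in Definition~\ref{def:leak}, using its joint view, with its own labels in the role of $X$ and all other labels in the role of $Y$.

\begin{theorem}
There are constants $c,C>0$, depending only on $\mu$ and $d$, such that the following holds for $\kappa\ge1/\poly(n)$.
\begin{enumerate}
\item[(a)] If an efficient protocol is $\kappa$-truthful for seller 1 and leaks at most $c(K+K^2)$ to every coalition of at most $\lceil r/2\rceil$ parties, then OT exists.
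\item[(b)] If $\kappa\le c\min\{1,\rho\sqrt N\}$, then unconditionally some efficient protocol is $\kappa$-truthful for seller 1 and leaks at most $CK^2/N$ to every coalition of fewer than $r/2$ parties.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), Lemma~\ref{lem:contrast} gives a contrast of at least $K$, where $v_+$ and $v_-$ are now tuples of labels. Change one tuple into the other one seller at a time. The contrasts add up, so we get a contrast of at least $K/(d-1)$ between tuples that differ only in the label of one seller $j$.

Apply the construction of Lemma~\ref{lem:embed}. The public coins determine the labels of all sellers other than $1$ and $j$. Divide the parties into two groups of size at most $\lceil r/2\rceil$, one containing seller 1 and the other seller $j$. The holder of $x$ runs the first group and the holder of $y$ runs the second. Each knows all the labels of her group, so the leakage calculation in Lemma~\ref{lem:embed} is unchanged. The result is a sign protocol of gain at least $\mu K/(d-1)$, and Theorem~\ref{thm:core} applies.

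For (b), compute the price of Theorem~\ref{thm:main}(d) by the second part of Lemma~\ref{lem:mpc}. The information between that price and all the labels together is $O(K^2/N)$.
\end{proof}

The formal security definition of SMind protects each seller, until delivery, against a coalition of the buyer and the other seller. With $r=3$, these are coalitions of the size that part (a) covers.

\section{Conclusion and Future Work}\label{sec:concl}

A price that rewards work on every task has to react to every task. In the model of Section~\ref{sec:model}, this alone forces leakage of order $K^2/N$, and it makes OT necessary for any leakage below a small constant times $K+K^2$. So the use of general secure computation in SMind is needed for any substantial improvement on comparing a sample of labels in the open, whichever payment function is chosen.

The theorem concerns a price that is public before the goods are delivered. It does not cover trades in which the buyer receives the labels first, or in which the price stays hidden. The lower bounds apply to any protocol that meets our definitions, including protocols that also work without knowing the prior or resist malicious parties. The matching upper bounds use the prior and assume that the appraisal is run as prescribed on fixed reports. They make honesty an equilibrium, but not the only one.

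We leave open the sharp constants, the case of priors with zero or vanishing entries, and the optimal leakage when only improved predictions of individual labels are counted.

\end{document}
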